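# Replacing Labels and Validation Sets by Unlabeled Data in Imbalanced or Noisy Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for semi-supervised learning usually rest on a relation between the input distribution and the labels, or on a specially chosen concept class. This paper gives a guarantee that needs neither. Consider the binary classification problems whose class imbalance and Bayes error add up to at least $\gamma>0$. We prove that for every $\epsilon>0$ there is $c=c(\epsilon,\gamma)>0$ with the following property. Any learning algorithm that uses $n$ labeled examples can be matched, to within $\epsilon$ in expected error on every such problem, by one that uses $n-\lfloor n^c/2\rfloor$ labeled and $n$ unlabeled examples. Without unlabeled data, or on balanced noiseless problems, removing even one label can be impossible. It follows that on the same class of problems one can select among a fixed finite number of arbitrary learners with no extra validation labels, with vanishing excess error over the best of them trained on all the labels. Without unlabeled data, we show that pooled hold-out validation is minimax optimal up to a constant factor, however large the training sets are. The results are information-theoretic: the exponent $c$ is very small, and the procedure is not computationally efficient.

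## 1 Introduction

Unlabeled examples are cheap, and a basic goal of learning theory is to understand when they can take the place of labeled ones. Most positive answers assume that the target is compatible with the input distribution [5]. Without such an assumption the picture is mixed. Ben-David, Lu and Pál [6] conjectured that knowing the input distribution improves the sample complexity by at most a constant factor. Larger gaps are known for particular classes or families of distributions [9, 11, 12]. Dughmi and Pour [10] study learners that compete with those guarantees for a concept class which unlabeled data can certify.

Ando and Zhang [2] approached the question through *structural learning*. A parameter $\theta$ indexes learning algorithms, and one value of $\theta$ is chosen for $m$ problems together. In the abstract form of their framework (Section 2.4 of [2]) the algorithms are arbitrary. They suggest two ways to choose $\theta$: pool validation sets across the problems, or estimate performance from the training sets. Their analysis of the second way covers empirical risk minimization.

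For arbitrary algorithms the second way has a difficulty. To validate an algorithm that needs $n$ labels, we seem to need more than $n$ labels. Assumption-free guarantees for cross-validation therefore compare with the candidates trained on a reduced sample [3, 7], and guarantees at the full sample size use stability [8, 15]. Luo and Barber [16] prove related limits on black-box tests of an algorithm's risk. Unlabeled data have been used in model selection to measure the disagreement between classifiers [14, 19], but disagreement alone does not tell which of two classifiers is right.

This leads to the question studied here. *Can unlabeled data free some of the labels of an arbitrary learner, at almost no cost on any distribution?* The question concerns a given algorithm on each individual distribution, so it is not answered by bounds on the worst-case sample complexity of a class.

We show that the answer is yes, provided the problem is bounded away from being both balanced and noiseless. Polynomially many labels can then be removed from every learner (Theorem 4.1). The exception is real (Proposition 3.1), and the unlabeled data are necessary (Theorem 5.2).

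For structural learning this gives a separation. With unlabeled data and large enough training sets, no validation labels are needed (Theorem 5.1). Without unlabeled data, choosing among $K$ structures to a small accuracy $\epsilon$ requires order $\ln K/\epsilon^2$ validation labels, and at least one per problem, even when all the problems are imbalanced (Theorem 5.2). We know of no earlier result that removes labels from arbitrary learners on noiseless problems.

The proofs use several known ideas. The main one is that random fluctuations smooth out a sudden transition, as in the work of Aizenman and Wehr [1]. Our exceptional case resembles a channel of zero dispersion [18]. We also use Hoeffding's projection [13], a pigeonhole argument on conditional entropies in the spirit of [17], and, for the lower bound, secret sharing [20].

Section 2 sets up the problem. Section 3 treats its Bayesian counterpart, and Section 4 turns the Bayesian result into a guarantee for each distribution. Section 5 applies this to structural learning and gives the supervised lower bound. Section 6 summarizes what is proved and what remains open. The longer proofs are in the appendices.

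## 2 The Label Removal Problem

### 2.1 Learners

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. Classifiers may be randomized, and the error of a classifier is its probability of mislabeling a fresh example from $\mathcal D$. A *learner* is any measurable map from a sample of a fixed size to a classifier. A semi-supervised learner also receives independent unlabeled examples from the input distribution of $\mathcal D$. We write $R(\mathcal A,\mathcal D)$ for the error of the output of $\mathcal A$, averaged over its data.

A given learner may itself use further independent data, such as the auxiliary problems of [2]. Our upper bounds then apply after conditioning on those data.

Given a learner $\mathcal A$ that uses $n$ labels, we seek one learner $\mathcal A'$ that uses $n-t$ labels and satisfies $R(\mathcal A',\mathcal D)\le R(\mathcal A,\mathcal D)+\epsilon$ for as many $\mathcal D$ as possible.

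### 2.2 Imbalance and noise

**Definition 2.1** *Let $b(\mathcal D)=\mathbf E\,Y$ be the mean label, and let $e(\mathcal D)=\mathbf E_X\min_y\mathcal D(y|X)$ be the Bayes error. Define*
$$\kappa(\mathcal D)=|b(\mathcal D)|+e(\mathcal D).$$

Thus $\kappa(\mathcal D)=0$ exactly when the classes are equally likely and the label is a function of the input. Equivalently, the mutual information between $X$ and $Y$ is one full bit. A lower bound on $\kappa$ says nothing about the form of the target. For example, $\kappa\ge0.1$ whenever one class has probability at least $0.55$.

## 3 The Bayesian Point of View

### 3.1 Bayesian formulation

In this section $\mathcal X$ is finite and its distribution $\pi$ is known. A conditional distribution $q(y|x)$ is drawn from an arbitrary prior. Given $q$, the examples $z=(x,y)$ are independent with distribution $\mathcal D_q(x,y)=\pi(x)q(y|x)$. We write $b(q)$, $e(q)$ and $\kappa(q)$ for the values at $\mathcal D_q$.

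For a sample $S$, the predictive distribution is
$$p_S(z)=p_S(y|x)=\mathbf E[\,q(y|x)\mid S\,].$$
For a sample $S$ of size $k$ and a fresh example $Z$, put
$$R_k=\mathbf E\,e(p_S),\qquad H_k=-\mathbf E\ln p_S(Z).$$
Then $R_k$ is the smallest average error attainable with $k$ labels, and $H_k\in[0,\ln2]$ is the conditional entropy of the next label. Both sequences are nonincreasing. The obstacle to removing labels is a prior for which $R_k$ drops suddenly at $k=n$.

### 3.2 A sudden drop

**Proposition 3.1** *For every $n\ge1$ there is a learner $\mathcal A$ with $n$ labels such that every learner $\mathcal A'$ with $n-1$ labels, even one that knows the input distribution, has $R(\mathcal A',\mathcal D)\ge R(\mathcal A,\mathcal D)+1/16$ for some $\mathcal D$ with $\kappa(\mathcal D)=0$.*

**Proof.** Let $x=(u,u_0)$ be uniform on $\mathbb F_2^n\times\mathbb F_2$, and let $y=(-1)^{w\cdot u+u_0}$ with $w$ uniform on $\mathbb F_2^n$. Let $\rho_k$ be the fraction of $\mathbb F_2^n$ spanned by the first $k$ vectors $u$. A new label is determined if its vector lies in this span, and is uniform otherwise. So $R_k=\frac12\mathbf E(1-\rho_k)$, and
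$$R_{n-1}-R_n=\tfrac12\mathbf E\,\rho_{n-1}(1-\rho_{n-1}).$$
We have $\rho_{n-1}=1/2$ with probability $\prod_{i=2}^n(1-2^{-i})\ge1/2$. Hence the drop is at least $1/16$. Take $\mathcal A$ to be the Bayes rule. ∎

### 3.3 Sudden drops require balanced noiseless labels

**Theorem 3.1** *Let $\gamma>0$, and suppose that $\kappa(q)\ge\gamma$ almost surely under the prior. Let $t,L\ge1$ and $s\ge2(2t)^{16^L}$ be integers. Then*
$$R_{s-t}-R_{s+t}\le\frac{40}{\gamma\sqrt L}.$$

The proof is in Appendix A. Monotonicity alone shows that the drop is small for most $s$. The theorem holds at *every* large $s$, uniformly in $\mathcal X$, $\pi$ and the prior. We need this because the least favorable prior depends on the sample size.

The intuition is as follows. In a sudden drop, a new predictor $g$ replaces an old predictor $p$. This happens when the accumulated evidence $\sum_i\ln(g(z_i)/p(z_i))$ reaches some level. That moment varies from sample to sample, which spreads the drop out, unless every example contributes the same evidence.

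But $g/p$ cannot exceed one on both labels of an input. A constant ratio above one therefore forces $g$ to be deterministic, and $p$ to be $g$ with its labels flipped at a constant rate. Flipping changes the class proportions unless they are equal. Since the proportions were learned long before the drop, they must be equal.

## 4 Analysis of Label Removal

We now return to an arbitrary input space and an unknown input distribution, with no prior.

**Theorem 4.1** *Let $0<\gamma\le1$, let $t,L\ge1$ be integers, and let $n\ge(2t)^{16^{L+1}}$. For every learner $\mathcal A$ with $n$ labeled examples there is a learner $\mathcal A'$ with $n-t$ labeled and $n$ unlabeled examples such that*
$$R(\mathcal A',\mathcal D)\le R(\mathcal A,\mathcal D)+\frac{90}{\gamma\sqrt L}\qquad\text{for every }\mathcal D\text{ with }\kappa(\mathcal D)\ge\gamma.$$

The statement in the abstract follows with $L=\lceil(90/(\gamma\epsilon))^2\rceil$, $c=16^{-L-1}$ and $t=\lfloor n^c/2\rfloor$.

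Figure 1 describes $\mathcal A'$, and the proof is in Appendix B. The unlabeled data supply a finite pool on which the input distribution is known. On this pool, $\mathcal A'$ plays an optimal strategy in a game whose payoff is its excess error over $\mathcal A$. Theorem 3.1 bounds the value of the game.

> **Input:** $n-t$ labeled examples, $n$ unlabeled examples, a test input $x$
>
> **Parameters:** $\gamma$ and $s=2(2t)^{16^L}$
>
> 1. Let $S_0$ be the first $n-s$ labeled examples and $S_1$ the other $s-t$.
> 2. List the inputs of $S_1$, the unlabeled examples and $x$ in random order as $x_1,\dots,x_M$. For $q\in[0,1]^M$, let $\mathcal D_q$ draw an index $i$ uniformly and label it $+1$ with probability $q_i$.
> 3. Let $\bar{\mathcal A}$ be the learner on $\{1,\dots,M\}$ that takes $s$ examples, replaces each index $i$ by $x_i$, prepends $S_0$, and runs $\mathcal A$.
> 4. Among the learners $\mathcal B$ on $\{1,\dots,M\}$ that take $s-t$ examples, find one minimizing
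> $$\max_{q:\ \kappa(q)\ge\gamma/2}\big[R(\mathcal B,\mathcal D_q)-R(\bar{\mathcal A},\mathcal D_q)\big].$$
> 5. Run $\mathcal B$ on the indices and labels of $S_1$, and predict at the index of $x$.

Figure 1: Removing $t$ labels from a learner $\mathcal A$

The theorem also covers a balanced noiseless problem, as long as some method beats random guessing on part of the sample.

**Corollary 4.1** *Let $n=n_0+n_1$ with $n_1\ge(2t)^{16^{L+1}}$. Let $h_0:\mathcal X\to\{\pm1\}$ be the output of any given learner on $n_0$ labeled examples. For every $\mathcal A$ with $n$ labeled examples there is an $\mathcal A'$ with $n-t$ labeled and $n_1$ unlabeled examples such that, for every $\mathcal D$,*
$$R(\mathcal A',\mathcal D)\le R(\mathcal A,\mathcal D)+\frac{90}{\gamma\sqrt L}+\mathbf{Pr}\big(|1-2\,\mathrm{err}(h_0)|<\gamma\big).$$

**Proof.** Condition on the first $n_0$ examples, and multiply all further labels and predictions by $h_0(x)$. Errors are unchanged, and the mean label becomes $1-2\,\mathrm{err}(h_0)$. Apply Theorem 4.1 to the remaining $n_1$ examples. ∎

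There is a simpler method when noise is present at every input. Suppose that $\mathcal D(-1|x)\ge\eta>0$ for all $x$. Label an unlabeled example $-1$ and insert it at a random position among $k-1$ true examples. With respect to $\mathcal D^k$, the resulting sample has density $k^{-1}\sum_i\mathbf 1\{y_i=-1\}/\mathcal D(-1|x_i)$, whose variance is at most $1/(\eta k)$. So $t$ such insertions cost at most $t/(2\sqrt{\eta(n-t+1)})$ in total variation. This is the shuffling idea of sample amplification [4].

That argument fails for noiseless problems, where one wrong label puts the sample outside the support of $\mathcal D^n$. Theorem 4.1 does not forge a sample for $\mathcal A$.

The exponent $c$ cannot in general exceed $1/2$.

**Proposition 4.1** *For all large $n$ there is a learner $\mathcal A$ with $n$ labels such that every learner $\mathcal A'$ with at most $n-20\sqrt n$ labels, even one that knows the input distribution, has $R(\mathcal A',\mathcal D)\ge R(\mathcal A,\mathcal D)+1/5$ for some $\mathcal D$ with $\kappa(\mathcal D)=1/2$.*

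**Proof.** With probability $1/2$, let the example be a fixed input with label $+1$. Otherwise draw it from the parity problem of Proposition 3.1 in dimension $r=\lfloor n/2-5\sqrt n\rfloor$. By Chebyshev's inequality, the number of parity examples is within $3\sqrt n$ of its mean with probability at least $35/36$.

With $n$ labels there are then at least $r+2\sqrt n$ parity examples, and they span $\mathbb F_2^r$ with probability $1-o(1)$. With at most $n-20\sqrt n$ labels there are at most $r-2\sqrt n+1$, and they span a fraction $o(1)$. The two Bayes risks therefore differ by at least $\frac14\cdot\frac{34}{36}-o(1)$. Take $\mathcal A$ to be the Bayes rule. ∎

## 5 Structural Learning

Consider $m$ problems with distributions $\mathcal D_1,\dots,\mathcal D_m$ and independent samples. Let $\Gamma$ be a set of $K\ge2$ structural parameters. For each problem $\ell$ and each $\theta\in\Gamma$ we are given an arbitrary learner $\mathcal A_{\ell,\theta}$ that uses $n$ labeled examples from $\mathcal D_\ell$.

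A *procedure* sees the data of all the problems and returns classifiers $\hat f_1,\dots,\hat f_m$. These need not be outputs of the given learners. Its excess error is
$$\Delta=\frac1m\sum_{\ell=1}^m\mathbf E\,\mathrm{err}_{\mathcal D_\ell}(\hat f_\ell)-\min_{\theta\in\Gamma}\frac1m\sum_{\ell=1}^mR(\mathcal A_{\ell,\theta},\mathcal D_\ell).$$

Suppose that each problem has $j\ge1$ additional labeled examples. Pooled validation selects the $\theta$ with the smallest average loss on these $mj$ examples. Conditionally on the trained classifiers, each such average is a mean of $mj$ independent variables in $[0,1]$. Hoeffding's maximal inequality gives
$$\Delta\le\sqrt{\frac{\ln K}{2mj}}.\tag{1}$$

### 5.1 With unlabeled data

**Theorem 5.1** *Let $\gamma,t,L,n$ be as in Theorem 4.1. There is a procedure that uses $n$ labeled and $n$ unlabeled examples per problem and satisfies*
$$\Delta\le\frac{90}{\gamma\sqrt L}+\sqrt{\frac{\ln K}{2mt}}$$
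*whenever $\kappa(\mathcal D_\ell)\ge\gamma$ for all $\ell$.*

**Proof.** Replace each $\mathcal A_{\ell,\theta}$ by the learner $\mathcal A'_{\ell,\theta}$ of Theorem 4.1, run on the first $n-t$ labeled examples. Select $\theta$ by pooled validation on the other $t$ examples of each problem, and apply (1). ∎

For fixed $K$ and $\gamma$, letting $t$ and $L$ grow slowly gives $\Delta\to0$ as $n\to\infty$. This holds even for $m=1$, and is uniform over the learners and over the distributions with $\kappa\ge\gamma$. For example, if the candidates are a supervised baseline and a semi-supervised method, the procedure does asymptotically as well as the better of the two, each trained on all $n$ labels.

### 5.2 Without unlabeled data

Call $\mathcal D$ *skewed* if its labels are a function of the input and $0.7\le\mathbf{Pr}(Y=1)\le0.8$. Skewed distributions have $\kappa\ge0.4$, so Theorems 4.1 and 5.1 apply to them.

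**Theorem 5.2**

*(a) Let $n,m\ge1$, $K\ge2$ and $j\ge0$. There are an input space and learners $\mathcal A_{\ell,\theta}$ with $n$ labels such that every procedure with $n+j$ labeled examples per problem, and no unlabeled data, has*
$$\Delta\ge10^{-4}\min\left\{1,\sqrt{\frac{\ln K}{mj}}\right\}$$
*for some skewed $\mathcal D_1,\dots,\mathcal D_m$. For $j=0$ the minimum is read as $1$.*

*(b) For every $n\ge1$ there are an input space and a learner $\mathcal A$ with $n$ labels such that every learner $\mathcal A'$ with $n-1$ labeled examples and at most one unlabeled example has $R(\mathcal A',\mathcal D)\ge R(\mathcal A,\mathcal D)+1/10$ for some skewed $\mathcal D$.*

The proof is in Appendix C. Together with (1), part (a) determines the minimax excess error of supervised procedures up to a constant factor, for all $n$, $m$, $K$ and $j$.

The bound does not depend on $n$. In the worst case, therefore, no reuse of the training labels improves on the hold-out rate. For $j=0$ it does not depend on $m$ either, so adding problems does not compensate for the missing validation sets.

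## 6 Discussions

We have shown that unlabeled data can replace some of the labels of any binary learner, on all problems that are bounded away from being balanced and noiseless. Figure 2 compares the two settings, for a small fixed accuracy $\epsilon$ and large $n$.

| | without unlabeled data | with unlabeled data |
|---|---|---|
| labels removable from every learner | none | at least $\lfloor n^c/2\rfloor$, fewer than $20\sqrt n$ |
| extra labels to select among $K$ learners ($m=1$) | order $\ln K/\epsilon^2$ | none |
| excess error with no extra labels | bounded below, for every $m$ | tends to zero |

Figure 2: Worst-case comparison over the problems with $\kappa\ge0.4$, for fixed $K$

The labels saved are a vanishing fraction of the sample, and Proposition 4.1 shows that this is unavoidable in a statement about all learners. Validation, however, needs only a vanishing fraction, which is why its cost disappears entirely.

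Two questions remain open. The first is the rate. For fixed $t$ and $\gamma$, our excess error decreases only like $(\ln\ln n)^{-1/2}$. We expect that any $o(\sqrt n)$ labels can be removed at vanishing cost, but we have shown this only when one label has probability bounded below at every input. The second is computation. The game in Figure 1 has exponential size, and we do not know whether a polynomial number of calls to $\mathcal A$ can suffice.

## A Proof of Theorem 3.1

Unions of samples below are unions of indexed examples, so repeated values are kept. We write $Z$ and $Z'$ for fresh examples, independent of everything else given $q$.

**Lemma A.1** *Let $S\subset S'$ be samples of fixed sizes, and let $\delta=H_{|S|}-H_{|S'|}$. Then*
$$\mathbf E\left|\ln\frac{p_{S'}(Z)}{p_S(Z)}\right|\le\delta+\sqrt{2\delta}.$$

**Proof of Lemma A.1.** Given $S'$, the example $Z$ has distribution $\pi p_{S'}$. So the conditional mean of the logarithm is $D=\mathrm{KL}(\pi p_{S'}\|\pi p_S)$, and $\mathbf ED=\delta$.

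Since $\ln u\le u-1$, the conditional mean of its negative part is at most the total variation distance between the two distributions. By Pinsker's inequality this is at most $\sqrt{D/2}$. The conditional mean of the absolute value is therefore at most $D+\sqrt{2D}$. Apply Jensen's inequality. ∎

The next lemma says that, after averaging over a long block of examples, a short block improves the prediction of all examples almost equally.

**Lemma A.2** *Let $U,V,W,V'$ be disjoint blocks of examples, with $|V|=v$ and $|W|=w$. Let $\mathcal G=(q,U,W,V')$ and*
$$\iota(z)=\ln\frac{p_{U\cup V\cup W}(z)}{p_{U\cup V}(z)}.$$
*For $z$ in the support of $\mathcal D_q$, let $\bar\iota(z)$ be the average of $\iota(z)$ over $V$, given $\mathcal G$. Then*
$$\mathbf E\,|\bar\iota(Z)-\bar\iota(Z')|\le\frac{\sqrt2\,(w\ln2+\sqrt2)}{\sqrt{v+1}}.$$

**Proof of Lemma A.2.** For a sample $S$, let $Q(S)$ be the prior mean of $\prod_{(x,y)\in S}q(y|x)$, so that $p_S(z)=Q(S\cup z)/Q(S)$. Define
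$$\Phi(S)=-\ln\frac{Q(S\cup W)}{Q(S)}.$$
Expanding the logarithms gives
$$\iota(z)=\Phi(U\cup V)-\Phi(U\cup V\cup z).\tag{2}$$

Write $\Phi=\Phi(U\cup V\cup Z)\ge0$. Then $e^{-\Phi}$ is the conditional probability of the labels of $W$, given its inputs and $U\cup V\cup Z$. There are $2^w$ label vectors, so $\mathbf{Pr}(\Phi>w\ln2+u)\le e^{-u}$ for $u\ge0$. Hence $(\mathbf E\Phi^2)^{1/2}\le w\ln2+\sqrt2$.

Given $\mathcal G$, the variable $\Phi$ is a symmetric function of the $v+1$ independent and identically distributed examples in $V\cup Z$. Let
$$\phi(Z)=\mathbf E[\Phi\mid\mathcal G,Z]-\mathbf E[\Phi\mid\mathcal G].$$
The $v+1$ projections of this kind, one for each example, are orthogonal and have equal norms. Therefore $(v+1)\mathbf E\phi(Z)^2\le\mathbf E\Phi^2$.

By (2), $\bar\iota(Z)-\bar\iota(Z')=\phi(Z')-\phi(Z)$. This has second moment $2\mathbf E\phi(Z)^2$, and the lemma follows. ∎

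The last lemma is deterministic. It is where the number of classes and the quantity $\kappa$ enter.

**Lemma A.3** *Let $g$ and $p$ be conditional distributions of a binary label. Put*
$$\tau=\sum_x\pi(x)\,|g(1|x)-p(1|x)|,\qquad\psi(z)=\min\{1,p(z)/g(z)\},$$
*with $\psi=0$ where $g=0$. Let $\xi$ be the mean of $|\psi(z)-\psi(z')|$ when $z,z'$ are drawn independently from $\pi g$. Then*
$$\tau\,\kappa(g)\le2\xi+\tfrac12|b(g)-b(p)|.$$

**Proof of Lemma A.3.** The mean of $\psi$ under $\pi g$ is $\sum_{x,y}\pi\min(g,p)=1-\tau$. By Jensen's inequality,
$$\xi\ge\sum_{x,y}\pi\,g\,|\psi-(1-\tau)|=\sum_{x,y}\pi\,\big|\tau g-(g-p)_+\big|.\tag{3}$$
At each $x$, at least one label has $(g-p)_+=0$. Keeping only that label in (3) gives $\tau e(g)\le\xi$.

With two labels we also have $\sum_yy\,(g-p)_+=\frac12\sum_yy\,(g-p)$ at each $x$. Multiply the terms inside the absolute values in (3) by $y$, and use the triangle inequality. This gives
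$$\big|\tau b(g)-\tfrac12(b(g)-b(p))\big|\le\xi.$$
Adding the two bounds proves the lemma. ∎

We now prove the theorem in four steps.

*Step 1: choice of a scale.* Let $t_i=(2t)^{4^i}$, so that $t_{i+1}=t_i^4$ and $t_{2L}\le s/2$. The $L$ nonnegative numbers
$$(H_{s-t_{i+1}}-H_{s-t_i})+(H_{s+t_i}-H_{s+t_{i+1}}),\qquad L\le i<2L,$$
have sum at most $\ln2$. So for some $a=t_i$ in this range,
$$H_{s-a^4}-H_{s-a}\le\frac1L,\qquad H_{s+a}-H_{s+a^4}\le\frac1L.\tag{4}$$
Note that $a\ge\max\{16,L,t\}$ and $a^4\le s/2$.

Take disjoint blocks of sizes
$$|U|=s-a-a^3,\qquad|V|=a^3,\qquad|W|=2a,\qquad|V'|=a^3+2a,$$
and let $T$ be their union. Then
$$|U\cup V|=s-a,\qquad|U\cup V\cup W|=|U\cup V'|=s+a.$$
Also $|U|\ge s-a^4\ge L$ and $|T|=s+3a+a^3\le s+a^4$. Put
$$p=p_U,\qquad g=p_{U\cup V'},\qquad r=g/p.$$
These three functions do not depend on $V$.

*Step 2: the ratio $r$ is nearly constant.* We have
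$$\iota-\ln r=\ln\frac{p_{U\cup V\cup W}}{p_T}+\ln\frac{p_T}{p_{U\cup V'}}+\ln\frac{p_U}{p_{U\cup V}}.$$
Each term compares nested samples whose entropies differ by at most $1/L$, by (4). By Lemma A.1, each has mean absolute value at most $2.5/\sqrt L$ at $Z$.

Since $r$ is determined by $\mathcal G$, Jensen's inequality gives $\mathbf E|\bar\iota(Z)-\ln r(Z)|\le7.5/\sqrt L$. The bound of Lemma A.2 is at most $2\sqrt2/\sqrt a\le3/\sqrt L$. Hence
$$\mathbf E\,|\ln r(Z)-\ln r(Z')|\le\frac{18}{\sqrt L}.$$
The function $\psi=\min\{1,1/r\}$ is a $1$-Lipschitz function of $\ln r$, so the same bound holds for $\mathbf E|\psi(Z)-\psi(Z')|$.

*Step 3: passing from $q$ to $g$.* Given $U\cup V'$, each of $Z$ and $Z'$ has distribution $\pi g$. Because the inputs are independent of $q$, the conditional mutual information of $Z$ and $Z'$ is $H_{s+a}-H_{s+a+1}\le1/L$.

By Pinsker's inequality, their conditional joint distribution is within mean total variation distance $1/\sqrt L$ of the product of its marginals. The function $\psi$ is determined by $U\cup V'$ and takes values in $[0,1]$. So the quantity $\xi$ of Lemma A.3 satisfies
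$$\mathbf E\,\xi\le\frac{19}{\sqrt L}.\tag{5}$$

*Step 4: the class proportions are already known.* The average label in $U$ estimates $b(q)$ with mean squared error at most $1/|U|\le1/L$. The posterior mean $b(p)$ does at least as well. The sequence $b(p),b(g),b(q)$ is a martingale, so
$$\mathbf E|b(g)-b(p)|\le\frac1{\sqrt L},\qquad\mathbf E|b(q)-b(g)|\le\frac1{\sqrt L}.\tag{6}$$

The function $e$ is concave, so $e(g)\ge\mathbf E[e(q)\mid U\cup V']$. Also $\tau\in[0,1]$ is determined by $U\cup V'$. With (6), this gives
$$\mathbf E\,\tau\kappa(g)\ge\mathbf E\,\tau\kappa(q)-\frac1{\sqrt L}\ge\gamma\,\mathbf E\tau-\frac1{\sqrt L}.$$
Lemma A.3, (5) and (6) now yield $\gamma\,\mathbf E\tau\le(38+\frac12+1)/\sqrt L\le40/\sqrt L$.

Finally $e(p)-e(g)\le\tau$, and $R_k$ is nonincreasing. Therefore
$$R_{s-t}-R_{s+t}\le R_{|U|}-R_{s+a}\le\mathbf E\tau\le\frac{40}{\gamma\sqrt L}.\qquad∎$$

## B Proof of Theorem 4.1

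We use the notation of Figure 1. The assumption on $n$ gives $s^8\le n$. The pool has size $M=n+s-t+1$, which is at least $\max\{n,s+1\}$.

*The value of the game.* Fix $S_0$ and the pool. A learner $\mathcal B$ is a finite table of probabilities of predicting $+1$, so the learners form a compact cube. The payoff is affine in $\mathcal B$ and continuous in $q$, and $q$ ranges over a nonempty compact set.

We use the minimax theorem [21]: a continuous payoff that is affine in each of two convex sets, one of them compact, has equal upper and lower values. Apply it to the learners and the priors on $\{q:\kappa(q)\ge\gamma/2\}$. The minimum in step 4 is then the supremum, over these priors, of the smallest average payoff.

For a given prior, the best $\mathcal B$ has average error $R_{s-t}$, while $\bar{\mathcal A}$ has average error at least $R_s\ge R_{s+t}$. By Theorem 3.1 with $\gamma/2$ in place of $\gamma$, the selected $\mathcal B$ satisfies
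$$R(\mathcal B,\mathcal D_q)\le R(\bar{\mathcal A},\mathcal D_q)+\frac{80}{\gamma\sqrt L}\qquad\text{whenever }\kappa(q)\ge\gamma/2.\tag{7}$$
We select the minimizer of least Euclidean norm. It is a Borel function of the finite table of $\bar{\mathcal A}$, so $\mathcal A'$ is measurable.

*From the pool to the distribution.* Let all the data, including the test example, come from a distribution $\mathcal D$ with $\kappa(\mathcal D)\ge\gamma$. Put $q_i=\mathcal D(1|x_i)$.

Condition on $S_0$ and on the list $x_1,\dots,x_M$. This fixes $\mathcal B$ and $\bar{\mathcal A}$. By exchangeability, the positions of $S_1$ and of the test input are uniformly random distinct indices. Given these positions, the labels are independent, with probabilities given by $q$.

Drawing at most $s+1$ indices with replacement instead changes their distribution by at most $(s+1)^2/(2M)$ in total variation. So
$$R(\mathcal A',\mathcal D)\le\mathbf E\,R(\mathcal B,\mathcal D_q)+\frac{(s+1)^2}{2M}.$$
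Similarly, $s+1$ distinct random members of the pool, labeled according to $q$, form an independent sample from $\mathcal D$ that is independent of $S_0$. So
$$\mathbf E\,R(\bar{\mathcal A},\mathcal D_q)\le R(\mathcal A,\mathcal D)+\frac{(s+1)^2}{2M}.$$

*The pool inherits the condition.* The numbers $b(q)$ and $e(q)$ are averages of $M$ independent variables with values in $[-1,1]$ and $[0,\frac12]$. Their means are $b(\mathcal D)$ and $e(\mathcal D)$. Hence $\mathbf E|\kappa(q)-\kappa(\mathcal D)|\le1.25/\sqrt M$, and Markov's inequality gives
$$\mathbf{Pr}(\kappa(q)<\gamma/2)\le\frac{2.5}{\gamma\sqrt M}.$$

Combining these bounds with (7), and using $s\le n^{1/8}$ and $L\le n\le M$, we obtain
$$R(\mathcal A',\mathcal D)-R(\mathcal A,\mathcal D)\le\frac{80}{\gamma\sqrt L}+\frac{2.5}{\gamma\sqrt M}+\frac{(s+1)^2}{M}\le\frac{90}{\gamma\sqrt L}.\qquad∎$$

## C Proof of Theorem 5.2

### C.1 A random problem

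The construction has parameters $d\ge1$, $\beta>0$ and a large even integer $M$. Draw $\theta^*$ uniformly from $\Gamma$. Given $\theta^*$, generate each of the $m$ problems independently, as follows.

There are $M$ points. The first $M/2$ are *easy* and have label $f(i)=1$. The others are *hard* and have independent uniform labels $f(i)$. Write $f_T=\prod_{i\in T}f(i)$. For each set $T$ of $d$ points and each $\theta\in\Gamma$, form a *check*
$$C_{T,\theta}=\beta\,\mathbf 1\{\theta=\theta^*\}\,f_T+N_{T,\theta},$$
where the $N_{T,\theta}$ are independent standard normal variables.

Let $F$ be the standard normal distribution function. Split each check into $d$ shares in $[0,1)$, one for each member of $T$. The shares are uniform subject to their sum being $F(C_{T,\theta})$ modulo one. The input $x_i$ consists of $i$ and all the shares of point $i$. The distribution of the problem is uniform on the $M$ pairs $(x_i,f(i))$.

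Any proper subset of the shares of a check is uniform and independent of everything else. Thus a set of inputs reveals exactly the identities of its points and the checks $C_{T,\theta}$ with $T$ contained in it.

We let $M\to\infty$ with all other parameters fixed. With probability $1-o(1)$, all the problems are skewed and the points drawn from each problem are distinct. It therefore suffices to bound average errors for distinct points, and to absorb the $o(1)$ terms in the constants.

The learner $\mathcal A_{\ell,\theta}$ predicts $+1$ at an easy point. At a hard point $i$ it predicts the sign of
$$\sum_{T'}C_{T'\cup\{i\},\theta}\,f_{T'},$$
where $T'$ ranges over the $(d-1)$-subsets of its $n$ training points.

Define the *advantage* of a prediction as one minus twice its probability of error, and put $\mu_k=\binom{k}{d-1}\beta^2$. For $\theta=\theta^*$, the normalized sum is normal with mean $f(i)\sqrt{\mu_n}$ and variance one. So the advantage of $\mathcal A_{\ell,\theta^*}$ at a hard point is $2F(\sqrt{\mu_n})-1$.

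### C.2 Proof of part (a)

Let $N=n+j$, $\mu=\mu_N$ and $\lambda=m\binom Nd\beta^2$.

**Lemma C.1** *At a hard test point, every procedure with $N$ labeled examples per problem has advantage at most $\sqrt{e^\lambda\sinh(\mu)/K}$.*

**Proof of Lemma C.1.** Condition on the identities of the points and on the training labels. These are independent of $\theta^*$ and of the test label $y$, which is uniform. Let $\mathbf E_0$ denote expectation when all the visible checks are independent standard normal variables.

For each $\theta$, let $G_\theta$ be the normalized sum of $C_{T,\theta}f_T$ over all sets $T$ contained in one of the $m$ training samples. (If there is no such set, then $\lambda=0$ and $G_\theta$ is not needed.) Let $J_\theta$ be the normalized sum of $C_{T'\cup\{i\},\theta}f_{T'}$ over the visible checks that contain the test point $i$. Under $\mathbf E_0$ these variables are independent and standard normal.

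The likelihood ratio of the visible checks under $(\theta^*,y)$ is
$$\exp\big(\sqrt\lambda\,G_{\theta^*}-\lambda/2\big)\,\exp\big(y\sqrt\mu\,J_{\theta^*}-\mu/2\big).$$
The largest possible advantage is the total variation distance between the cases $y=1$ and $y=-1$, which equals
$$\mathbf E_0\left|\frac1K\sum_\theta e^{\sqrt\lambda G_\theta-\lambda/2}\,e^{-\mu/2}\sinh(\sqrt\mu\,J_\theta)\right|.$$
The summands are independent and centered, each with second moment $e^\lambda\sinh\mu$. Apply the Cauchy–Schwarz inequality. ∎

Take $d=n+1$ if $j=0$, and $d=1+\lfloor n/(200j)\rfloor$ if $j\ge1$. Choose $\beta$ so that
$$\mu=10^{-4}\min\{1,\ln K/(mj)\}.$$

If $j=0$, then $\mu_n=\mu$ and $\lambda=0$. If $j\ge1$, then
$$\frac{\mu}{\mu_n}=\prod_{i=0}^{d-2}\Big(1+\frac j{n-i}\Big)\le\exp\frac{(d-1)j}{n/2}\le e^{0.01},\qquad\frac{\lambda}{m\mu}=\frac{N-d+1}{d}\le201j.$$
In both cases $\mu_n\ge0.99\mu$ and $\lambda\le0.0201\ln K$.

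Since $\mu\le10^{-4}$, the advantage of $\mathcal A_{\ell,\theta^*}$ at a hard point is at least
$$\sqrt{2/\pi}\,\sqrt{0.99\mu}\;e^{-\mu/2}\ge0.79\sqrt\mu.$$
By Lemma C.1 and $K\ge2$, the advantage of any procedure is at most
$$K^{-0.489}\sqrt{\sinh\mu}\le0.72\sqrt\mu.$$

Half of the test points are hard, and $\mathcal A_{\ell,\theta^*}$ makes no errors on the others. So the average of $\Delta$ over the random problems is at least $\frac14(0.07)\sqrt\mu-o(1)$. For large $M$, some choice of skewed problems therefore has $\Delta\ge0.01\sqrt\mu$, which is the claimed bound. ∎

### C.3 Proof of part (b)

Use one problem and one value of $\theta$, with $d=n+1$. Take $\beta$ so large that the learner of Section C.1 errs with probability at most $0.01$ when the points are distinct.

A learner with $n-1$ labeled examples, one unlabeled example and the test input sees exactly one check. With probability $1/4-o(1)$, both the unlabeled point and the test point are hard. The check then depends on their two labels only through their product, so the test label is independent of everything observed.

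The average error of this learner is thus at least $1/8-o(1)$, and $1/8-0.01>1/10$. ∎

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

[2] R. K. Ando and T. Zhang. A framework for learning predictive structures from multiple tasks and unlabeled data. *Journal of Machine Learning Research*, 6:1817–1853, 2005.

[3] S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys*, 4:40–79, 2010.

[4] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. In *ICML*, 2020.

[5] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

[6] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

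[7] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

[8] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[9] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

[10] S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning, arXiv:2603.01346; and Relatively smart II: tractable or semi-supervised instance-optimal learning, arXiv:2609.10886, 2026.

[11] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

[12] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

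[14] M. Kääriäinen. Generalization error bounds using unlabeled data. In *COLT*, 2005.

[15] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453, 1999.

[16] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[17] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

[18] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56:2307–2359, 2010.

[19] D. Schuurmans. A new metric-based approach to model selection. In *AAAI*, 1997.

[20] A. Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

[21] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
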